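# EFFECTIVE DYNAMICS AND STATISTICAL BIAS OF JKO SCHEMES WITH NONPARAMETRIC RANDOM GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which equation does a JKO scheme solve when its whole ground metric is redrawn at every step? We study the Fokker–Planck energy on the Wasserstein space of the torus, with initial densities bounded above and below. The draws are i.i.d. and uniformly equivalent to the flat distance. Their law is otherwise arbitrary and may depend on the step $\tau$. Along subsequences, the scheme converges to a deterministic local equation. Its flux law is maximal monotone and does not depend on the potential or the initial density. This law need not have a dissipation potential: in dimension two, a coin toss between two smooth $\tau$-dependent metrics can produce a limit that no effective Riemannian or Finsler metric reproduces. For smooth data and $L$-Lipschitz inverse metrics with smooth mean, we determine the weak bias up to constant factors and an additive $O(\tau L)$. It is the variance of the divergence of the inverse metric, screened at length $\sqrt\tau$. In particular, a spline estimator with bandwidth $\delta$, a fixed number of noisy observations per cell, and $\tau\ll\delta\to0$ gives a consistent scheme exactly when $\tau\ll\delta^2$.

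## 1 INTRODUCTION

The Jordan–Kinderlehrer–Otto (JKO) scheme builds a flow from an energy and a ground metric (Jordan et al., 1998). When the metric is estimated afresh at each step, the scheme can select a different flow. Anonymous (2026) establishes this in smooth finite-dimensional local models, where the small-step limit follows the average of the random velocity fields. That analysis needs a parametric state, a parametric geometry, and a uniform near-identity expansion.

A metric estimated locally has spatial detail that becomes finer as its bandwidth shrinks. An unrestricted density can adapt to that detail within one step, and the expansion is then unavailable. *What replaces the averaged velocity field, and when is the population flow still recovered?*

We prove three results for unregularized JKO steps on the torus, with the Fokker–Planck energy and initial densities bounded above and below.

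- **Effective dynamics.** For arbitrary i.i.d. ground distances uniformly equivalent to the flat one, a subsequence converges to a deterministic local equation with a maximal monotone flux law. One law serves all potentials and initial densities (Theorem 1). No smoothness, spatial stationarity, or separation of scales is assumed.
- **Loss of gradient structure.** In dimension two, this law can have nonzero circulation, although every step is an exact JKO step for a smooth Riemannian metric (Theorem 2).
- **A two-sided bias law.** For smooth data and $L$-Lipschitz inverse metrics with smooth mean, one explicit second moment bounds the bias from above and below, up to $O(\tau L)$ (Theorem 3). When $\tau L\to0$, this gives a necessary and sufficient condition for consistency. Corollary 4 turns it into a bandwidth rule.

**Relation to existing work.** Rankin & Wong (2024) treat JKO schemes with a fixed smooth cost. Gao & Yip (2023; 2026) homogenize continuous-time Wasserstein flows in periodic media, and find that the effective metric differs from the limit of the distances. The closest discrete result is due to Deng et al. (2026). For a fixed periodic medium, they send the period to zero and then the step. They identify a Finsler equation under additional convexity and strong-convergence hypotheses. Mielke et al. (2023) alternate two fixed dissipation mechanisms in Banach spaces. All these limits are gradient flows. Theorem 1 allows the geometry and the step to vary together in any way, and Theorem 2 shows that the class of limits is then larger. For oscillating energies, critical relations between step and length scale are studied by Ansini et al. (2016).

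Theorem 1 is a transport counterpart of G-compactness for differential operators (Spagnolo, 1968; Chiadò Piat et al., 1990; Svanstedt, 1999). Here the approximating problems have no differential operator, so locality is part of the conclusion. We use the monotonicity method of Minty (1962). Our comparison inequality is a local, two-potential relative of the $L^1$-contraction principle of Jacobs et al. (2022). The scale $\sqrt\tau$ and the correctors in Theorem 2 have analogues in space–time homogenization (Kleptsyna et al., 2013; Cardaliaguet et al., 2020).

## 2 The Random Scheme and Its Candidate Limits

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with flat distance $|x-y|$. *Data* consist of $V\in C^\infty(\mathbb T^d)$ and a probability density $\rho_0$ with $\log\rho_0\in L^\infty$. They are *smooth* if $\rho_0\in C^\infty$. Put
$$F(\rho)=\int\rho\,(\log\rho+V),\qquad u=\log\rho+V .$$

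**Assumption 1** (Independent, uniformly equivalent distances). For each $\tau\in(0,1]$, the distances $\mathsf d_1,\mathsf d_2,\dots$ on $\mathbb T^d$ are i.i.d. with a law $P_\tau$. For a constant $\Lambda$ independent of $\tau$,
$$\Lambda^{-1}|x-y|\le \mathsf d_k(x,y)\le\Lambda|x-y| .$$

This includes Riemannian and reversible Finsler distances, and distances induced by bi-Lipschitz feature maps. The law may be a point mass. With $W_{\mathsf d}$ the quadratic Wasserstein distance, the scheme is
$$\rho_k=\arg\min_\rho\Big\{F(\rho)+\frac{W_{\mathsf d_k}^2(\rho_{k-1},\rho)}{2\tau}\Big\}.\tag{1}$$
The minimum is over all probability densities. Set $\rho^\tau_t=\rho_k$ for $(k-1)\tau<t\le k\tau$.

**Flux laws.** Two pairs $(p,\xi),(p',\xi')\in\mathbb R^d\times\mathbb R^d$ are *related* if $(\xi-\xi')\cdot(p-p')\ge0$. A graph is monotone if any two of its pairs are related. A *flux law* is a measurable family $(\beta_x)_{x\in\mathbb T^d}$ of maximal monotone graphs such that, for some constant $K$,
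$$|p|^2+|\xi|^2\le K\,p\cdot\xi\qquad\text{whenever }\xi\in\beta_x(p).\tag{2}$$
Its evolution equation is
$$\partial_t\rho=\operatorname{div}(\rho\,\xi),\qquad \xi\in\beta_x(\nabla\log\rho+\nabla V).\tag{3}$$
A solution has $\log\rho\in L^\infty\cap L^2(0,T;H^1)$ and $\xi\in L^2$ on every finite horizon. It satisfies the first equation weakly with initial value $\rho_0$, and the inclusion almost everywhere.

A Riemannian metric $g$ corresponds to $\beta_x(p)=g(x)^{-1}p$. More generally, a local gradient structure for $F$ corresponds to $\beta_x=\partial_pH(x,\cdot)$ for a convex dissipation potential $H$.

## 3 Effective Dynamics Without Regularity

**Theorem 1** (Deterministic local limit). *Under Assumption 1, every sequence $\tau\to0$ has a subsequence and a deterministic flux law $\beta$, with $K=4\Lambda^2$, having the following property. For all data $(V,\rho_0)$, equation (3) has a unique solution density $\rho$, and along the subsequence*
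$$\sup_{t\le T}W_2(\rho^\tau_t,\rho_t)+\|\rho^\tau-\rho\|_{L^2((0,T)\times\mathbb T^d)}\longrightarrow0$$
*in probability for every $T$. Two flux laws that generate the same densities for all smooth data agree for almost every $x$.*

Subsequences are necessary because the laws $P_\tau$ need not be linked to one another. The last assertion shows that $\beta$ is determined by the limiting dynamics.

The proof compares two runs that share their ground distances but may have different potentials. Their relative entropy satisfies a local inequality in which the cost does not appear (Lemma 6). The inequality is linear in the fluxes, so it survives weak convergence. It forces all limiting pairs $(\nabla u,\xi)$ at a point to lie on one monotone graph. Its global version also shows that two independent runs have the same limit. Appendices A and B give the details.

### 3.1 When no effective metric exists

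**Theorem 2** (A limit without a dissipation potential). *Let $d=2$ and $\tau_n=(2\pi n)^{-2}$. There are smooth metrics $g_n^+,g_n^-$, conformal to the flat metric and uniformly equivalent to it, with the following property. If each step chooses between them by an independent fair coin, then the convergence in Theorem 1 holds along the whole sequence, with $\beta_x(p)=\{b(p)\}$. The map $b$ is Lipschitz and is not a gradient.*

*Consequently, no measurable $H(x,p)$, convex in $p$ and comparable to $|p|^2$, generates these limits for all data. In particular, no uniformly elliptic Riemannian or Finsler ground metric does.*

The construction uses two scales. Very fine structure makes each metric act like a Finsler metric, with Hamiltonian
$$H_\pm(s,p)=H_0(p)\pm\tfrac\sigma2p_1^2\cos s,\qquad s=x_1/\sqrt\tau .\tag{4}$$
At scale $\sqrt\tau$, the density retains a memory of earlier coins. With $\alpha=\partial_{p_1}^2H_0$, Appendix C proves that, for $p\neq0$,
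$$b(p)=\nabla H_0(p)+\sigma^2\Big[\frac{p_1^2\,\nabla\alpha}{4\alpha(\alpha+2)}-\frac{p_1e_1}{2(1+\alpha)}\Big]+O(\sigma^3).\tag{5}$$
The bracket has nonzero curl somewhere unless $\alpha$ is constant.

## 4 A Two-Sided Law for Statistical Bias

We now ask when the limit is the intended one. Write $a=g^{-1}$ for the mobility. We compare the scheme with the flow of the mean mobility, which excludes ordinary inversion bias.

**Assumption 2** (Lipschitz mobility estimates). Each $\mathsf d_k$ is the Riemannian distance of $a_k^{-1}$. The symmetric matrix fields $a_k$ are i.i.d., with $\Lambda^{-2}I\preceq a_k\preceq\Lambda^2I$ and $\operatorname{Lip}(a_k)\le L$, where $L\ge1$. Their mean $\bar a=\mathbb Ea_k$ is $C^4$.

The constant $L$ may diverge as $\tau\to0$, and spatial correlations are arbitrary. For smooth data, let $\bar\rho$ solve
$$\partial_t\bar\rho=\operatorname{div}\big(\bar a(\nabla\bar\rho+\bar\rho\nabla V)\big),\qquad\bar\rho_0=\rho_0 .$$
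Define the weak bias by
$$\mathcal B(\rho_0)=\max_{k\tau\le T}\ \sup_{\|\psi\|_{C^5}\le1}\Big|\int\psi\,(\mathbb E\rho_k-\bar\rho_{k\tau})\Big| .$$
With $h_k=a_k-\bar a$, the controlling statistic is
$$\Gamma=\mathbb E\big\|(\tau^{-1}-\Delta)^{-1/2}\operatorname{div}h_1\big\|_{L^2}^2=\sum_{\zeta\in2\pi\mathbb Z^d}\frac{\tau\,\mathbb E|\widehat h_1(\zeta)\zeta|^2}{1+\tau|\zeta|^2}.\tag{6}$$

An equilibrium initial density has no bias, so a lower bound must use data that move. Call a finite family of smooth initial densities *spanning* if the vectors $\nabla u_0^l(x)$ span $\mathbb R^d$ at every $x$. One example takes $u_0^l$ equal to $\sin2\pi x_i$ or $\cos2\pi x_i$, plus normalizing constants.

**Theorem 3** (Bias law). *Under Assumption 2, all smooth data satisfy*
$$\mathcal B(\rho_0)+\max_{k\tau\le T}\mathbb E\,\mathrm{KL}(\rho_k\,|\,\bar\rho_{k\tau})\le C(\Gamma+\tau L).\tag{7}$$
*Every spanning family satisfies*
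$$\max_l\mathcal B(\rho_0^l)\ge C^{-1}\Gamma-C\tau L.\tag{8}$$
*The constant $C$ depends only on $d,\Lambda,T,V$, the initial densities, and a bound on $\|\bar a\|_{C^4}$. Thus, if $\tau L\to0$ and $\bar a$ stays bounded in $C^4$, the scheme approaches $\bar\rho$ in probability for all smooth data if and only if $\Gamma\to0$.*

At this order only the divergence of the noise contributes. Wavelengths below $\sqrt\tau$ contribute with weight of order one, and a longer wavelength $\delta$ has weight of order $\tau/\delta^2$. The cause is the implicit step: $\rho_k$ responds to $h_k$ before the flux is evaluated.

### 4.1 The bandwidth threshold

Let $a^\star$ be a smooth population mobility and let $\delta^{-1}\in\mathbb N$. At each step, take $B\delta^d\in\mathbb N$ observations at each grid node $\delta i$, for a total batch size $B$. The observations are independent symmetric matrices $Y$ with spectrum in $[\Lambda^{-2},\Lambda^2]$ and mean $a^\star(\delta i)$. Assume $\mathbb E(Y-\mathbb EY)^2\succeq v_0I$ for a fixed $v_0>0$. With $\bar Y_i$ the average at node $i$, extended periodically, set
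$$a(x)=\sum_{i\in\mathbb Z^d}\Phi(x/\delta-i)\,\bar Y_i,\tag{9}$$
where $\Phi$ is the centered tensor-product quintic B-spline.

**Corollary 4** (Consistency of a local estimator). *For (9) and small $\delta$,*
$$\Gamma\asymp\frac{\min\{1,\tau/\delta^2\}}{B\delta^d}.$$
*If $\delta\to0$ and $\tau/\delta\to0$, the scheme converges to the flow of $a^\star$ for all smooth data exactly when this quantity vanishes. For fixed $B\delta^d$, the condition is $\tau/\delta^2\to0$.*

The JKO scheme decreases the energy at every step size. With a fixed sample size per cell, it nevertheless needs a parabolic step restriction to be consistent.

### 4.2 Smoothing, and the limits of the criterion

**A correction.** Let $a_k$ be any i.i.d., uniformly elliptic, unbiased estimates of a smooth $a^\star$, with no continuity assumed. Convolve them with an even smooth probability kernel of width $\ell$. Then $L\le C/\ell$, $\Gamma\le C\tau/\ell^2$, and $\|\bar a-a^\star\|_\infty\le C\ell^2$. By (7), the choice $\ell=\tau^{1/4}$ gives weak bias $O(\sqrt\tau)$ relative to the population flow, for smooth data.

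**Some regularity is needed in Theorem 3.** Take
$$a=\operatorname{diag}\big(1,\,1+\tfrac12\cos2\pi n(x_1+U)\big)$$
with $U$ uniform on $[0,1]$. Then $\bar a=I$ and $\Gamma=0$. Along a subsequence $n\to\infty$, the distances converge uniformly to a translation-invariant distance. This distance is at least $\sqrt{2/3}\,|x_2-y_2|$, with equality when $x_1=y_1$. For data depending only on $x_2$, its JKO scheme is the one-dimensional scheme with mobility $3/2$. If $n$ grows fast enough as $\tau\to0$, the stability in Lemma 5 gives the same limit for the random scheme.

**Scope.** We do not give a formula for $\beta$ for every law $P_\tau$, or characterize all flux laws that occur. The lower bound (8) is informative only when $\Gamma$ exceeds a multiple of $\tau L$. Other energies, degenerate metrics, dependent draws, and inexact solves are not treated. All results are analytic.

## 5 Conclusion

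For the Fokker–Planck energy, independently refreshed and uniformly equivalent ground distances lead, along subsequences, to deterministic local dynamics. Monotonicity of the flux survives the limit, while its gradient structure can fail. For mobility estimates with smooth mean and $\tau L\to0$, the statistic $\Gamma$ decides whether the mean-mobility flow is recovered. Bandwidth and step size should therefore be chosen together.

## A One-Step Estimates and Comparison

Write
$$c_k=\frac{\mathsf d_k^2}{2\tau},\qquad Q_kv(x)=\min_y\{v(y)+c_k(x,y)\}.$$
Let $\gamma_k$ be a measurably chosen optimal plan from $\rho_{k-1}$, in the variable $x$, to $\rho_k$, in the variable $y$. The vector $x-y$ is a shortest representative. Unmarked norms are spatial $L^2$ norms.

### A.1 Optimality and compactness

**Lemma 5.** *The minimizer in (1) is unique. For $k\ge1$, $u_k$ is Lipschitz, lies between the essential bounds of $u_0$, and satisfies*
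$$u_k(y)+c_k(x,y)=Q_ku_k(x)\quad\text{on }\operatorname{supp}\gamma_k .\tag{10}$$
*For $\gamma_k$-almost every pair, $|x-y|\le C\sqrt\tau$ and $\tau|\nabla u_k(y)|\le\Lambda\,\mathsf d_k(x,y)$. For every realization,*
$$\sum_k\int|x-y|^2d\gamma_k\le C\tau,\qquad\sum_{k\ge1}\tau\|\nabla u_k\|^2\le C .\tag{11}$$
*At fixed $\tau$, the map $(\rho_{k-1},\mathsf d_k)\mapsto\rho_k$ is uniformly continuous from $L^1\times C^0$ to $L^1$, with a modulus independent of $V$.*

*Proof.* Kantorovich duality and the minimax theorem on the compact set of probability measures give the minimum value in (1) as
$$\sup_{v\in C(\mathbb T^d)}\Big\{\int Q_kv\,\rho_{k-1}-\log\int e^{v-V}\Big\}.$$
Replacing $v(y)$ by $\max_x\{Q_kv(x)-c_k(x,y)\}$ lowers $v$ and preserves $Q_kv$. The new functions are equi-Lipschitz. Hence a Lipschitz maximizer exists, and we normalize it by $\int e^{v-V}=1$.

For any $\rho$ with optimal plan $\gamma$, the objective minus its minimum equals
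$$\mathrm{KL}(\rho\,|\,e^{v-V})+\int\big[v(y)+c_k(x,y)-Q_kv(x)\big]d\gamma .$$
Both terms are nonnegative, so both vanish at a minimizer. This proves uniqueness, $u_k=v$, and (10). Changing $(\rho_{k-1},\mathsf d_k)$ by $\epsilon$ changes the objective uniformly by at most $C_\tau\epsilon$. The displayed identity and Pinsker's inequality then prove the stability assertion.

By (10), $u_k(y)+c_k(x,y)\le u_k(x)$ on the support. Thus $A=\{u_k>\operatorname{ess\,sup}u_{k-1}\}$ satisfies $\rho_k(A)\le\rho_{k-1}(A)$. Since $\rho_k>\rho_{k-1}$ on $A$, this set is null. The lower bound follows in the same way from a sublevel set. It follows that $c_k\le C$ on the support, which bounds the displacement.

The gradient bound follows by varying $y$ in (10), since $\mathsf d_k(x,\cdot)$ is $\Lambda$-Lipschitz. Finally, summing $\int c_k\,d\gamma_k\le F(\rho_{k-1})-F(\rho_k)$ gives (11). □

Define $j_k$ by
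$$\int Z\cdot j_k=\tau^{-1}\int Z(y)\cdot(x-y)\,d\gamma_k$$
for continuous vector fields $Z$, and interpolate it as $j^\tau$. Jensen's inequality and (11) bound $j^\tau$ in space–time $L^2$. They also give $W_2(\rho^\tau_s,\rho^\tau_t)\le C\sqrt{|t-s|+\tau}$.

By Arzelà–Ascoli, any sequence of realizations with $\tau\to0$ has a subsequence converging locally uniformly in $W_2$. Spatial mollification and the $L^2H^1$ bound upgrade this to strong space–time $L^2$ convergence. Taylor expansion and (11) give $\partial_t\rho=\operatorname{div}j$ for any weak limit $j$.

All limits therefore lie in a deterministic bounded subset of $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$ and are bounded above and below. In this class, the chain rule for smooth integral functionals holds by mollification in time.

### A.2 The local comparison inequality

For $r,s>0$, put
$$S(r,s)=r\log(r/s)-r+s=\max_{z\in\mathbb R}\{rz-s(e^z-1)\}.\tag{12}$$
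Consider two runs, $\rho$ and $\rho'$, with potentials $V,V'$ and the same distances. Set
$$m=e^{V'-V},\qquad w_k=u_k-u_k'=\log\frac{\rho_k}{m\rho_k'},\qquad S_k=S(\rho_k,m\rho'_k),\qquad W_k=Q_ku_k-Q_ku_k'.$$

**Lemma 6.** *For continuous $\eta\ge0$,*
$$\begin{aligned}\int\eta(S_k-S_{k-1})&+\int[\eta(x)-\eta(y)]\,w_k(y)\,d\gamma_k-\int[(\eta m)(x)-(\eta m)(y)]\,(e^{w_k(y)}-1)\,d\gamma_k'\\&\le-\int\eta(x)[W_k(x)-w_k(y)]\,d\gamma_k\le0 .\end{aligned}\tag{13}$$

*Proof.* By (10), $w_k(y)\le W_k(x)$ on $\operatorname{supp}\gamma_k$, and $w_k(y)\ge W_k(x)$ on $\operatorname{supp}\gamma_k'$. Taking $z=W_k(x)$ in (12) gives
$$\int\eta S_{k-1}\ge\int\eta(x)W_k(x)\,d\gamma_k-\int(\eta m)(x)(e^{w_k(y)}-1)\,d\gamma_k'.$$
Subtract this from the identity
$$\int\eta S_k=\int\eta(y)w_k(y)\,d\gamma_k-\int(\eta m)(y)(e^{w_k(y)}-1)\,d\gamma'_k .\qquad\square$$

For $V=V'$ and $\eta=1$, the lemma says that $\mathrm{KL}(\rho_k|\rho_k')$ is nonincreasing. The proof uses only (10) and the marginals. It therefore also applies on $\mathbb R^d$ to locally finite plans with bounded displacement, when $\eta$ has compact support.

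## B Proof of Theorem 1

### B.1 Every limit is deterministic

Fix the data and take a subsequence along which $\rho^\tau$ converges in law. Let $\tilde\rho^\tau$ be an independent copy, and put $w^\tau=\log(\rho^\tau/\tilde\rho^\tau)$.

Fix $s,\ell>0$. Continue $\tilde\rho^\tau_s$ using the later distances of the first run, and call this continuation $\hat\rho^\tau$. By (12) and Lemma 6,
$$\int w^\tau_s\rho^\tau_{s+\ell}-\int(e^{w^\tau_s}-1)\hat\rho^\tau_{s+\ell}\le\mathrm{KL}(\rho^\tau_{s+\ell}|\hat\rho^\tau_{s+\ell})\le\int w^\tau_s\rho^\tau_s-\int(e^{w^\tau_s}-1)\tilde\rho^\tau_s .$$
Given both runs up to time $s$, the densities $\hat\rho^\tau_{s+\ell}$ and $\tilde\rho^\tau_{s+\ell}$ have the same law. Therefore
$$\mathbb E\int_0^t\!\!\int\Big[w^\tau_s(\rho^\tau_{s+\ell}-\rho^\tau_s)-e^{w^\tau_s}(\tilde\rho^\tau_{s+\ell}-\tilde\rho^\tau_s)\Big]dx\,ds\le0 .$$
On densities with the bounds of Lemma 5, this functional is bounded and $L^2$-continuous. The inequality passes to two independent copies $\rho,\tilde\rho$ of the limit.

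Divide by $\ell$ and let $\ell\to0$. The difference quotients converge in $L^2H^{-1}$, and $w,e^w\in L^2H^1$, all with deterministic bounds. The chain rule gives $\mathbb E\,\mathrm{KL}(\rho_t|\tilde\rho_t)\le0$. Two independent copies thus coincide. The limit is deterministic, and the convergence holds in probability.

After a further extraction, $\mathbb Ej^\tau\rightharpoonup\rho\xi$ in $L^2$ on every finite horizon. Then $\partial_t\rho=\operatorname{div}(\rho\xi)$. We call $(\rho,\xi)$ a *limit pair*.

### B.2 Limit pairs are related

Take two limit pairs along the same subsequence, for possibly different data. Couple the runs through their distances. Sum (13) against a smooth $\eta(t,x)\ge0$ with compact support in $t>0$, and take expectations. The Taylor remainders sum to $O(\tau)$ by (11). The coefficients of the fluxes converge strongly to deterministic limits. Hence
$$\iint\Big[-S\,\partial_t\eta+w\,\nabla\eta\cdot\rho\xi-(e^w-1)\nabla(\eta m)\cdot\rho'\xi'\Big]\le0,\tag{14}$$
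where $S=S(\rho,m\rho')$. The chain rule gives
$$-\iint S\,\partial_t\eta=-\iint\rho\xi\cdot\nabla(\eta w)+\iint\rho'\xi'\cdot\nabla\big(\eta m(e^w-1)\big).$$
Since $me^w\rho'=\rho$, inequality (14) becomes
$$\iint\eta\,\rho\,(\xi-\xi')\cdot(\nabla u-\nabla u')\ge0 .$$

Either run may be started $\lfloor s/\tau\rfloor$ steps later. Because the distances are i.i.d., this only shifts its limit pair in time. Fubini's theorem now gives
$$(\xi_t-\xi'_{t'})\cdot(\nabla u_t-\nabla u'_{t'})\ge0\qquad\text{for a.e. }(t,t',x).\tag{15}$$

Next take $V'=V$ and let $\rho'$ be the equilibrium density. Then $W_k(x)-w_k(y)=c_k(x,y)$ on $\operatorname{supp}\gamma_k$. By Lemma 5,
$$c_k(x,y)\ge\frac{|x-y|^2/\tau+\tau|\nabla u_k(y)|^2}{4\Lambda^2}.$$
Retain this term in (13). Replacing its weight $\eta(x)$ by $\eta(y)$ costs $O(\sqrt\tau)$ in total. Jensen's inequality and weak lower semicontinuity show that $(\nabla u,\xi)$ satisfies the inequality in (2), with $K=4\Lambda^2$.

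### B.3 Fluxes at the initial time

We need enough pairs to determine a maximal graph. The next lemma supplies one for every smooth initial gradient.

**Lemma 7.** *Let $\partial_t\rho=\operatorname{div}(\rho\xi)$, with smooth data and the regularity required in (3). Suppose $(\nabla u,\xi)$ satisfies the inequality in (2). Then the averages $\ell^{-1}\int_0^\ell\rho\xi\,dt$ are bounded in $L^2$. Let $\rho_0\xi_0$ be a weak limit point as $\ell\to0$.*

*The pair $(\nabla u_0,\xi_0)$ satisfies the same inequality. If $(P,\Xi)\in L^2(\mathbb T^d)$ is related to $(\nabla u_t,\xi_t)$ for almost every $(t,x)$, then it is related to $(\nabla u_0,\xi_0)$ for almost every $x$.*

*Proof.* Put $w_t=u_t-u_0$. For smooth $\eta(x)\ge0$, the chain rule gives
$$\int\eta S(\rho_\ell,\rho_0)+\int_0^\ell\!\!\int\eta\rho\,\xi\cdot\nabla w=-\int_0^\ell\!\!\int w\rho\,\xi\cdot\nabla\eta .$$
For $\eta=1$, (2) and Young's inequality imply
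$$\|w_\ell\|^2+\int_0^\ell(\|\xi\|^2+\|\nabla u\|^2)\,dt\le C\ell .$$
For general $\eta$, the right side of the identity is therefore $O(\ell^{3/2})$. Along the chosen sequence,
$$\limsup\frac1\ell\int_0^\ell\!\!\int\eta\rho\,\xi\cdot\nabla u\le\int\eta\rho_0\,\xi_0\cdot\nabla u_0 .\tag{16}$$
The averages of $\rho$ converge boundedly in measure to $\rho_0$. Those of $\rho\nabla u=\nabla\rho+\rho\nabla V$ converge weakly in $L^2$ to $\rho_0\nabla u_0$.

Multiply $(\xi-\Xi)\cdot(\nabla u-P)\ge0$ by $\eta\rho$, average, and expand. Inequality (16) handles the one term that is not linear in these averages. This proves the last assertion. The bound (2) follows from (16) and the convexity of $(\rho,j)\mapsto|j|^2/\rho$. □

### B.4 Construction of the flux law

Choose countably many smooth data with $V=0$ such that $\{\nabla u_0^i(x)\}_i$ is dense in $\mathbb R^d$ for every $x$. Normalized trigonometric polynomials with rational coefficients suffice. Fix a diagonal subsequence along which all these data have limit pairs. This is the subsequence in the theorem.

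Apply Lemma 7 twice to (15). For almost every $x$, the set
$$G_x=\{(\nabla u^i_0(x),\xi^i_0(x))\}_i$$
is monotone, satisfies (2), and has dense domain. Define $\beta_x$ as the set of all pairs related to every element of $G_x$. Its graph is measurable, being defined by countably many inequalities.

We claim that $\beta_x$ is the unique maximal monotone extension of $G_x$. Let $A(p)$ be the set of limits of $\xi_n$ with $(p_n,\xi_n)\in G_x$ and $p_n\to p$. By (2), it is nonempty and compact. Given $\xi\in\beta_x(p)$ and a unit vector $e$, choose $p_n\to p$ with $(p_n-p)/|p_n-p|\to e$. Some $\xi_\infty\in A(p)$ then satisfies $\xi_\infty\cdot e\ge\xi\cdot e$. Thus $\beta_x(p)\subset\operatorname{conv}A(p)$.

Every maximal extension has closed graph and convex values, so it contains $\operatorname{conv}A(p)$. It is also contained in $\beta_x$. This proves the claim. The bound (2) passes to $\operatorname{conv}A(p)$, so $\beta$ is a flux law.

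Now take arbitrary data and any limit pair along a further subsequence. By (15) and Lemma 7, $(\nabla u_t,\xi_t)(x)$ is related to all of $G_x$ for almost every $(t,x)$. Hence the pair solves (3). Two solutions with the same potential satisfy
$$\frac d{dt}\mathrm{KL}(\rho|\rho')=-\int\rho\,(\xi-\xi')\cdot(\nabla u-\nabla u')\le0 .$$
The solution density is therefore unique, and convergence holds along the fixed subsequence.

### B.5 The dynamics determine the law

Suppose $\beta$ and $\tilde\beta$ generate the same densities for all smooth data. By choosing $V$, we may prescribe smooth $\rho_0$ and $u_0$ independently.

Apply Lemma 7 to both solutions along a common sequence. For each law, take $(P,\Xi)$ to be the point of its graph with $P+\Xi=q$, for rational $q$. These fields are bounded and measurable, and their values are dense in the graph by Minty's theorem. Maximality gives
$$\xi_0\in\beta_x(\nabla u_0),\qquad\tilde\xi_0\in\tilde\beta_x(\nabla u_0),\qquad\operatorname{div}\big(\rho_0(\xi_0-\tilde\xi_0)\big)=0 .$$

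A maximal monotone map on $\mathbb R^d$ is single-valued almost everywhere in its domain (Rockafellar & Wets, 1998, Chapter 12). So for almost every $p$, both laws are single-valued at $p$ for almost every $x$. Choose $\nabla u_0=p$ on a small ball. There $\xi_0-\tilde\xi_0$ does not depend on $\rho_0$. The divergence identity then gives $(\xi_0-\tilde\xi_0)\cdot\nabla\rho_0=0$ for all smooth positive $\rho_0$, so $\xi_0=\tilde\xi_0$.

The two laws thus agree on a countable dense set of $p$, for almost every $x$. The extension argument in B.4 shows that they coincide. □

## C Proof of Theorem 2

Take $H_0(p)=|p|^2/2+\epsilon_0p_1^4/|p|^2$, with $\epsilon_0>0$ small and fixed. For small $\sigma$, the Hamiltonians (4) are even, two-homogeneous, uniformly convex and $C^{1,1}$ in $p$. They are smooth for $p\ne0$. The norms dual to $\sqrt{2H_\pm}$ define Finsler distances satisfying Assumption 1 with $\Lambda=2$.

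We first use these distances, selected by independent fair signs $(\varepsilon_k)_{k\in\mathbb Z}$. Section C.4 replaces them by Riemannian ones.

### C.1 The stationary corrector

For $p\in\mathbb R^2$, consider mean-zero $2\pi$-periodic functions satisfying
$$\chi_k-\chi_{k-1}=\partial_s\big[\partial_{p_1}H_{\varepsilon_k}(s,p+\chi_k'e_1)\big].\tag{17}$$
Each step is a strictly convex minimization. By uniform convexity and Poincaré's inequality, $\chi_{k-1}\mapsto\chi_k$ is a uniform strict contraction in $L^2$. It sends $0$ to a function of norm $O(\sigma|p|)$. Iteration from $k=-\infty$ gives a unique bounded solution, which is stationary in $k$.

Testing (17), and the difference of two such equations, gives
$$\|\chi_k\|_{H^1}\le C\sigma|p|,\qquad\|\chi^p_k-\chi^q_k\|_{H^1}\le C|p-q| .$$
The bracket in (17), minus $\partial_{p_1}H_0(p)$, is then $O(\sigma|p|)$ in $H^1$, hence in $L^\infty$. Uniform convexity gives $|\chi_k'|\le C\sigma|p|\le|p|/2$. For $p\neq0$, the argument of $H$ thus stays in its smooth region. Bootstrapping (17) bounds every derivative of $\chi_k$ uniformly.

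Define the Lipschitz map
$$b(p)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\nabla_pH_{\varepsilon_k}(s,p+\chi_k'e_1)\,ds .\tag{18}$$

### C.2 Identification of the limit

Lift a run with $V=0$ to $\mathbb R^2$. For $p\ne0$ and $\kappa\in\mathbb R$, define comparison functions
$$U_k(x)=\kappa+p\cdot x+\sqrt\tau\,\chi_k(x_1/\sqrt\tau),\qquad r_k=e^{U_k}.$$
The function $Q_kU_k$ is the value at time $\tau$ of the Hamilton–Jacobi evolution of $U_k$. In the variable $z=x/\sqrt\tau$, this evolution lasts time $\sqrt\tau$. Its initial gradient is uniformly smooth and bounded away from zero. For small $\tau$ the solution is classical, and its characteristics are minimizing paths.

Their endpoint map $X_k$ is a diffeomorphism, and $U_k$ satisfies (10) at the pairs $(X_k(y),y)$. In the rescaled variable, $X_k$ is
$$z\mapsto z+\sqrt\tau\,\nabla_pH_{\varepsilon_k}(z_1,p+\chi_k'e_1)+O_{C^1}(\tau).$$
By (17), its Jacobian is $1+\sqrt\tau(\chi_k-\chi_{k-1})+O(\tau)$. Since $X_k(y)-y=O(\tau)$, we obtain
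$$(X_k)_\#r_k=r_{k-1}\,(1+O(\tau)).$$

Apply Lemma 6 with the plan $(X_k,\mathrm{id})_\#r_k$ and $w_k=u_k-U_k$. Replacing the first marginal by $r_{k-1}$ changes $S_{k-1}$ locally by at most $C\tau(|w_{k-1}|+\tau)$, because $\partial_sS(r,s)=1-r/s$.

The densities $r_k$ converge to $r=e^{\kappa+p\cdot x}$. By stationarity and periodicity, their expected fluxes converge weakly to $r\,b(p)$. Hence (14) holds with $m=1$, $\rho'=r$, $\xi'=b(p)$, and right side $C\iint\eta|w|$.

In the chain rule we now have $\partial_tr=0$ in place of $\operatorname{div}(r\,b(p))$. This contributes another term bounded by $C\iint\eta|w|$. Consequently, almost everywhere,
$$\rho\,(\xi-b(p))\cdot(\nabla u-p)\ge-C|u-\kappa-p\cdot x| .$$
The constant is uniform for bounded $x$ and $\kappa$. Letting $\kappa$ range over the rationals removes the right side.

By Lemma 7 and the definition in B.4, $b(p)\in\beta_x(p)$ for all nonzero rational $p$ and almost every $x$. Since $b$ is continuous, the extension argument in B.4 gives $\beta_x=b$. This holds for every subsequence furnished by Theorem 1, so the whole sequence converges.

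### C.3 Nonzero circulation

Let $p$ range over a compact set avoiding $0$. The linearization of (17) is
$$\chi_k-\chi_{k-1}=\partial_s[\alpha\chi_k'+\sigma\varepsilon_kp_1\cos s],\qquad\alpha=\alpha(p).$$
Its bounded solution is $A_k\sin s$, where
$$A_k=-\sigma p_1\sum_{i\ge0}(1+\alpha)^{-i-1}\varepsilon_{k-i}.$$
The flux terms omitted in this linearization are $O(\sigma^2)$. The contraction and energy estimates therefore give $\chi_k=A_k\sin s+O_{H^1}(\sigma^2)$. Independence of the signs gives
$$\mathbb E\,\varepsilon_kA_k=-\frac{\sigma p_1}{1+\alpha},\qquad\mathbb EA_k^2=\frac{\sigma^2p_1^2}{\alpha(\alpha+2)} .$$
Expand (18), using that $\chi_k'$ and $\cos s$ have mean zero:
$$b(p)=\nabla H_0(p)+\tfrac14\nabla\alpha\,\mathbb EA_k^2+\tfrac\sigma2\,\mathbb E[\varepsilon_kA_k]\,e_1+O(\sigma^3).$$
This is (5). The curl of its bracket is
$$\frac{p_1\,\partial_{p_2}\alpha}{2}\Big[\frac1{\alpha(\alpha+2)}-\frac1{(1+\alpha)^2}\Big]=\frac{p_1\,\partial_{p_2}\alpha}{2\alpha(\alpha+2)(1+\alpha)^2}.$$
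The function $\alpha$ is zero-homogeneous, with $\alpha(e_1)=1+2\epsilon_0$ and $\alpha(e_2)=1$. The curl is therefore nonzero on some small disk. The circulation of $b$ around that disk is a nonzero multiple of $\sigma^2$ plus $O(\sigma^3)$. Fix $\sigma>0$ small enough that it does not vanish.

### C.4 Replacement by smooth Riemannian metrics

We use the network idea behind the Riemannian approximation of Finsler metrics (Braides et al., 2002). Fix $\tau$ and one of the two Finsler metrics. Join every pair of points in a finite $\epsilon$-net by a polygonal path whose Finsler length is within $\epsilon$ of optimal.

Define a length weight on the resulting finite graph as the Finsler norm of the unit tangent. Set it equal to $\Lambda$ off the graph and to $\Lambda^{-1}$ at the vertices. This weight is lower semicontinuous. Every Lipschitz path has weighted length at least its Finsler length, and the two lengths agree along the graph. The two distances thus differ by at most $C\epsilon$.

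Approximate the weight from below by an increasing sequence of smooth weights in $[\Lambda^{-1},\Lambda]$. Compactness of minimizing paths, lower semicontinuity of length, and monotone convergence show that the distances converge. The convergence is uniform because they are equi-Lipschitz.

By the stability in Lemma 5, we can choose these smooth conformal metrics so that the first $\lceil\tau^{-2}\rceil$ iterates change by at most $\tau$ in $L^1$, for all data and all signs. The limits are unchanged.

Finally, if $H$ is convex in $p$ and comparable to $|p|^2$, then $\partial_pH$ is a flux law. If it generated the same limits, B.5 would give $\partial_pH(x,\cdot)=b$ for almost every $x$. This contradicts C.3. □

## D Proofs of the Bias Results

We may assume that $\tau L$ is smaller than a fixed constant, since all quantities being estimated are bounded. Write
$$\pi=e^{-V},\qquad f_k=e^{u_k},\qquad\varphi=\log\bar\rho+V,\qquad w_k=u_k-\varphi_k,\qquad\mathcal L\psi=\pi^{-1}\operatorname{div}(\pi\bar a\nabla\psi).$$
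For functions of continuous time, a subscript $k$ now means evaluation at $k\tau$. Also put $|p|_a^2=p\cdot ap$ and
$$R_k=\mathrm{KL}(\rho_k|\bar\rho_k),\qquad\mathcal D_N=\mathbb E\sum_{k=1}^N\big(\|f_k-f_{k-1}\|^2+\tau\|\nabla w_k\|^2\big),\qquad N\tau\le T .$$

Call a deterministic $\psi(t,x)$ *regular* if $\psi$ and $\partial_t\psi$ are bounded in $C^2$ and $\partial_t^2\psi$ is bounded. Schauder estimates show that $\varphi$ is regular. So are the solutions of $\partial_t\psi+\mathcal L\psi=0$ with terminal values bounded in $C^5$.

Define
$$\|\psi\|_\tau^2=\tau^{-1}\|\psi\|^2+\|\nabla\psi\|^2,\qquad[G]=\sup_{\|\psi\|_\tau\le1}\int G\cdot\nabla\psi .$$
Then $\Gamma=\sum_i\mathbb E[h_ke_i]^2$. For a scalar function $\theta$, writing $\theta\nabla\psi=\nabla(\theta\psi)-\psi\nabla\theta$ shows that
$$[\theta G]\le C\|\theta\|_{C^1}\big([G]+\sqrt\tau\|G\|\big).\tag{19}$$

### D.1 The weak equation

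For $\gamma_k$-almost every $(x,y)$,
$$\mathsf d_k(x,y)=\tau|\nabla u_k(y)|_{a_k(y)},\qquad|x-y-\tau a_k(y)\nabla u_k(y)|\le CL|x-y|^2 .\tag{20}$$
For the equality, vary $y$ in (10) in all directions, and then along a minimizing geodesic toward $x$. These variations give the two opposite inequalities.

For the second assertion, perturb a constant-speed minimizing geodesic $\omega(s)$ to $\omega(s)+sz$. Its energy becomes
$$\mathsf d_k(x,y)^2+2z\cdot a_k(y)^{-1}(y-x)+O(L|x-y|^2|z|)+o(|z|).$$
This bounds $\mathsf d_k(x,y+z)^2$ from above. Minimality in (10) gives the claim.

Taylor expansion now yields
$$\int\psi(\rho_{k-1}-\rho_k)=\tau\int\pi\nabla\psi\cdot a_k\nabla f_k+O\Big(L\|\psi\|_{C^2}\int|x-y|^2d\gamma_k\Big).\tag{21}$$
For regular $\psi$, define
$$\mathcal R_N(\psi)=\mathbb E\sum_{k=1}^N\tau\int\pi\nabla\psi_k\cdot h_k\nabla f_k,\qquad\nu_k=\mathbb E\rho_k-\bar\rho_k .$$
Sum (21), use (11), and subtract the equation for $\bar\rho$. This gives
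$$\mathcal R_N(\psi)=-\int\psi_N\nu_N+\sum_{k=1}^N\tau\int(\partial_t\psi+\mathcal L\psi)_k\,\nu_k+O(\tau L).\tag{22}$$

The field $h_k$ is centered and independent of $f_{k-1}$. We may therefore replace $f_k$ by $f_k-f_{k-1}$ in $\mathcal R_N$. The identity $\nabla f_k=f_k(\nabla w_k+\nabla\varphi_k)$ and $w_0=0$ give
$$\mathbb E\sum_{k\le N}\tau\|f_k-f_{k-1}\|_\tau^2\le C(\mathcal D_N+\tau).$$
By (19) and Cauchy–Schwarz,
$$|\mathcal R_N(\psi)|\le C(\Gamma+\tau)^{1/2}(\mathcal D_N+\tau)^{1/2}.\tag{23}$$

### D.2 Relative entropy and the upper bound

We show that
$$\mathbb ER_N+\lambda\mathcal D_N\le-\mathcal R_N(\varphi)+C\tau L.\tag{24}$$
Here $\lambda>0$ may decrease from line to line. Below, $\mathrm{err}_k$ denotes terms whose absolute values sum to $O(\tau L)$.

By (10) and (20),
$$F(\rho_{k-1})-F(\rho_k)=\frac\tau2\int|\nabla u_k|_{a_k}^2\rho_k+\int(u_{k-1}-Q_ku_k)\rho_{k-1}.$$
Put $Y_s(x)=x-s\tau a_k(x)\nabla\varphi_k(x)$, and use $Y_1(x)$ as a competitor in $Q_ku_k(x)$. The straight segment gives
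$$c_k(x,Y_1(x))\le\tfrac\tau2|\nabla\varphi_k|^2_{a_k}+C\tau^2L .$$
On the range of the $f_k$, we have $r\log(r/s)\ge r-s+\lambda(r-s)^2$. Conservation of mass therefore gives
$$\int(u_{k-1}-u_k\circ Y_1)\rho_{k-1}\ge\int(f_k-f_k\circ Y_1)\pi+\lambda\|f_{k-1}-f_k\circ Y_1\|^2 .$$
The maps $Y_s$ are bi-Lipschitz, with Jacobian $1+O(\tau L)$. Integrating along them and changing variables yields
$$\int(f_k-f_k\circ Y_1)\pi=\tau\int\pi\nabla\varphi_k\cdot a_k\nabla f_k+O(\tau^2L\|\nabla f_k\|),\qquad\|f_k-f_k\circ Y_1\|\le C\tau\|\nabla f_k\| .$$

Insert these estimates into
$$R_{k-1}-R_k=F(\rho_{k-1})-F(\rho_k)-\int\varphi_k(\rho_{k-1}-\rho_k)+\int(\varphi_k-\varphi_{k-1})\rho_{k-1}.$$
By (21), the two terms containing $\nabla\varphi_k\cdot a_k\nabla f_k$ cancel. In the remaining terms, replacing $\rho_{k-1}$ by $\rho_k$ costs $C\tau\|f_k-f_{k-1}\|$. Young's inequality absorbs this, up to $C\tau^2$. The equation for $\bar\rho$ gives
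$$\int(\partial_t\varphi)_k\,\rho_k=-\int\rho_k\,\bar a\nabla\varphi_k\cdot\nabla w_k .$$
Expanding $|\nabla u_k|_{a_k}^2-|\nabla\varphi_k|_{a_k}^2$, we obtain
$$R_{k-1}-R_k\ge\frac\tau2\int|\nabla w_k|^2_{a_k}\rho_k+\lambda\|f_k-f_{k-1}\|^2+\tau\int\rho_k\,h_k\nabla\varphi_k\cdot\nabla w_k+\mathrm{err}_k .$$

In the third term, write $\rho_k\nabla w_k=\pi\nabla f_k-\rho_k\nabla\varphi_k$. The first part sums in expectation to $\mathcal R_N(\varphi)$. By independence, the second has expectation $O(\tau\mathbb E\|f_k-f_{k-1}\|)$, which is absorbed as before. This proves (24).

Combining (23) and (24) gives
$$\mathbb ER_N+\mathcal D_N\le C(\Gamma+\tau L).$$
Now apply (22) and (23) to the backward solutions of $\partial_t\psi+\mathcal L\psi=0$. This proves (7).

Using (22) with $\psi=\varphi$ in (24) gives a second estimate, which we need for the lower bound:
$$\mathbb ER_N+\mathcal D_N\le C(\mathcal B(\rho_0)+\tau L).\tag{25}$$
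One regularity point needs care here, since $\bar a$ is only $C^4$ and $\mathcal B$ tests against $C^5$ functions. The functions $\varphi$ and $\partial_t\varphi+\mathcal L\varphi$ in (22) are known to be bounded only in $C^{4,1/2}$ and $C^{2,1/2}$. We therefore justify (25) through the following bound:
$$\max_{k\tau\le T}\ \sup_{\|\psi\|_{C^{2,1/4}}\le1}\Big|\int\psi\,\nu_k\Big|\le C(\Gamma+\tau L).\tag{26}$$

To prove (26), use the discrete backward equation $\psi_{k+1}-\psi_k+\tau\mathcal L\psi_k=0$, with $\psi_{N+1}=\psi$. Each $\psi_k$ is an average of $e^{t\mathcal L}\psi$ against a gamma distribution in $t$. Schauder estimates and the maximum principle thus bound it uniformly in $C^2$. Summing (21) gives $\int\psi(\mathbb E\rho_N-\check\rho_N)=-\mathcal R_N+O(\tau L)$, where $\check\rho$ is the deterministic implicit Euler approximation of $\bar\rho$. Its error is $O(\tau)$, because $\partial_t^2\bar\rho$ is bounded. Estimate (23) uses only the $C^2$ bound, so (26) follows.

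Mollify a test function bounded in $C^{2,1/2}$ at a small fixed scale. The smooth part is bounded in $C^5$, and the remainder is arbitrarily small in $C^{2,1/4}$. By (22), (24) and (26), for every $\epsilon>0$,
$$\mathbb ER_N+\mathcal D_N\le C_\epsilon\big(\mathcal B(\rho_0)+\tau L\big)+\epsilon\Gamma .\tag{27}$$
Thus (25) holds up to the term $\epsilon\Gamma$ under our $C^4$ assumption. Only (27) is used below, and this term will be absorbed.

### D.3 The lower bound

Put $G_k=\bar\rho_k\,h_k\nabla\varphi_k$, and let $\psi$ solve $(\tau^{-1}-\Delta)\psi=-\operatorname{div}G_k$. Then
$$\int G_k\cdot\nabla\psi=\|\psi\|_\tau^2=[G_k]^2\le C,\qquad\|D^2\psi\|\le\|\operatorname{div}G_k\|\le CL .$$
This random test function has no uniform $C^2$ bound, so we need a substitute for (21).

Let $M_1,M_2$ be the Hardy–Littlewood maximal functions of $|\nabla\psi|$ and $|D^2\psi|$. They satisfy $\|M_1\|\le C\|\nabla\psi\|$ and $\|M_2\|\le CL$. For $x,y$ outside a null set, the pointwise Sobolev inequalities of Bojarski & Hajłasz (1993) state that
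$$|\psi(x)-\psi(y)|\le C|x-y|\,(M_1(x)+M_1(y)),$$
$$|\psi(x)-\psi(y)-\nabla\psi(y)\cdot(x-y)|\le C|x-y|^2(M_2(x)+M_2(y)).$$
Set $E(x,y)=\psi(x)-\psi(y)-\tau\nabla\psi(y)\cdot a_k(y)\nabla u_k(y)$. By (20), there are two cases $\gamma_k$-almost everywhere.

- If $|\nabla w_k(y)|\le1$, then $|x-y|\le C\tau$, and
$$|E|\le C\tau^2\big(M_2(x)+M_2(y)+L|\nabla\psi(y)|\big).$$
- If $|\nabla w_k(y)|>1$, then $|x-y|+\tau|\nabla u_k(y)|\le C\tau|\nabla w_k(y)|$, and
$$|E|\le C\tau|\nabla w_k(y)|\big(M_1(x)+M_1(y)\big).$$

Both marginals of $\gamma_k$ have bounded densities. Integrating gives
$$\Big|\int\rho_k\nabla\psi\cdot a_k\nabla u_k\Big|\le C\|\psi\|_\tau\big(\tau^{-1/2}\|f_k-f_{k-1}\|+\|\nabla w_k\|\big)+C\tau L .$$
Now decompose
$$\rho_ka_k\nabla u_k=G_k+\rho_ka_k\nabla w_k+(\rho_k-\bar\rho_k)a_k\nabla\varphi_k+\bar\rho_k\bar a\nabla\varphi_k .$$
We have $\|\rho_k-\bar\rho_k\|^2\le CR_k$. After integration by parts, the last term contributes at most $C\sqrt\tau\|\psi\|_\tau$. Young's inequality gives
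$$[G_k]^2\le C\big(\tau^{-1}\|f_k-f_{k-1}\|^2+\|\nabla w_k\|^2+R_k+\tau L\big).$$
By (27),
$$\sum_{k\tau\le T}\tau\,\mathbb E[G_k]^2\le C_\epsilon\big(\mathcal B(\rho_0)+\tau L\big)+C\epsilon\Gamma .\tag{28}$$

For a spanning family, the gradients $\nabla\varphi^l$ still span on a fixed interval $[0,t_0]\subset[0,T]$. There we can write $e_i=\sum_l\theta_{il}\,\bar\rho^l\nabla\varphi^l$, with coefficients bounded in $C^1$. By (19),
$$\Gamma\le C\Big(\sum_l\mathbb E[G_k^l]^2+\tau\Big)\qquad\text{for }k\tau\le t_0 .$$
Sum over these $k$, apply (28), and choose $\epsilon$ small enough to absorb the multiple of $\Gamma$. This proves (8).

If $\tau L\to0$ and $\Gamma\to0$, then (7) and the equicontinuity in A.1 give convergence in probability, uniformly in $W_2$. Conversely, that convergence forces $\mathcal B\to0$ on a spanning family, and (8) gives $\Gamma\to0$. This proves Theorem 3. □

### D.4 Proof of Corollary 4

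The splines form a nonnegative partition of unity, so (9) is uniformly elliptic, with $L\le C/\delta$. Derivatives of $\bar a$ are splines of divided differences of $a^\star$. Hence $\bar a$ is bounded in $C^4$, and $\|\bar a-a^\star\|_\infty\le C\delta^2$. By the $L^2$ energy estimate, the flows of $\bar a$ and $a^\star$ differ by $O(\delta^2)$.

Independence across nodes gives
$$\mathbb E|\widehat h_1(\zeta)\zeta|^2\asymp\frac{\delta^d\,|\widehat\Phi(\delta\zeta)|^2|\zeta|^2}{B\delta^d}.$$
With $\vartheta=\tau/\delta^2$, formula (6) becomes
$$\Gamma\asymp\frac1{B\delta^d}\ \delta^d\sum_{z\in2\pi\delta\mathbb Z^d}|\widehat\Phi(z)|^2\frac{\vartheta|z|^2}{1+\vartheta|z|^2}.$$
The last fraction lies between $\min\{1,\vartheta\}\,|z|^2/(1+|z|^2)$ and $\min\{1,\vartheta\}(1+|z|^2)$. After removing the factor $\min\{1,\vartheta\}$, both resulting Riemann sums converge to finite positive integrals. This proves the formula for $\Gamma$. Since $\tau L\le C\tau/\delta\to0$, Theorem 3 gives the consistency criterion. □
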